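# The Number of Patients Saved by Backward Induction over Uncertainty Directed Trial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian uncertainty directed (BUD) design assigns each patient by looking one outcome ahead. The optimal design, given by backward induction, plans to the end of the trial and can rarely be computed. We ask how many additional patients a BUD design needs to match the optimal design with $T$ patients. For the posterior variance and entropy, in generalized linear models with categorical outcomes and smooth, log-concave, compactly supported priors, we prove that $O(\log T)$ suffice. If the locally optimal allocation is nondegenerate and uses every arm, as in multi-arm trials, the deficit is $O(1/T)$ of a patient. One additional patient then outperforms backward induction in every large trial. We determine the cost of randomization, and find schedules for which it vanishes while assignments become as unpredictable as independent draws. For multi-arm trials with binary outcomes and uniform priors, a universal number of additional patients per arm suffices at every sample size.

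**Keywords:** Multi-arm clinical trials, Backward induction, Deficiency, Response-adaptive designs.

## 1 Introduction

We compare the Bayesian uncertainty directed (BUD) designs of Ventz, Cellamare, Bacallado and Trippa [1] with the optimal designs that they approximate. A BUD design computes, for each arm $a$, the expected reduction $\Delta_t(a)$ in posterior uncertainty from one more outcome. It then randomizes the next patient with probabilities proportional to $\Delta_t(a)^{h(t)}$. The optimal design requires backward induction (BI).

In [1], BUD designs were nearly optimal in trials with up to 30 patients, where BI was feasible. Two questions remained: how much is lost in larger trials, and how $h$ should balance optimality against the need to randomize. The first also matters beyond clinical trials, since considerable computation is spent on approximating BI [2, 3].

Several authors have studied myopic designs in large samples. Limiting allocations and central limit theorems for additive variance criteria appear in [1, 4]. Paninski [5] and Kujala [6] studied greedy entropy reduction and its asymptotic D-optimality, and related optimality results for other criteria appear in [7, 8]. These are first-order results, which cannot distinguish designs whose sample sizes differ by $o(T)$. Sharper comparisons are known for Gaussian linear models [9], where the posterior variance does not depend on the outcomes.

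We measure the loss in patients, using the notion of deficiency of Hodges and Lehmann [10]. The closest precedents are due to Woodroofe [11], who showed that certain simple stopping rules are non-deficient relative to Bayes stopping rules, and to Woodroofe and Hardwick [12], who constructed a second-order efficient three-stage allocation for two normal populations. We know of no such result for a general myopic allocation rule.

We prove three bounds on the number of patients that BI saves.

1. It is $O(\log T)$ in regression models, with no assumption on the locally optimal design (Theorem 1).
2. It is $O(1/T)$ when that design is nondegenerate and uses every arm. With $h(t)\propto t^\beta$ and $\beta<1$, it is asymptotically an explicit multiple of $T/h(T)^2$ (Theorem 2).
3. It is at most a universal constant per arm, for every sample size and number of arms, in the controlled multi-arm trial of [1, Section 3.1] (Theorem 3).

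One patient changes the posterior precision by a fraction of order $1/T$. The prior and the non-normality of the posterior have effects of the same size. For Theorem 2 we show that, in expectation, these effects are essentially the same for all designs. What remains is a quadratic penalty on the distance of the final sample sizes from a data-dependent target, and the myopic rule keeps this distance bounded.

Section 2 gives the framework and three lemmas. Section 3 treats regression models and Section 4 multi-arm trials. Section 5 is a discussion. Proofs are in the appendix.

## 2 Deficiency of Uncertainty Directed Designs

Patient $t$ receives one of $K$ arms and has an outcome in a finite set. We write $E_t$ and $\operatorname{Var}_t$ for posterior moments after $t$ patients. The variance of a vector is the sum of the variances of its components. Positive constants $c,C$ may change from line to line, but never depend on the sample size or on the competing design.

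**Step (1) – Model.** The parameter $\theta$ lies in a bounded, open, convex set $\Theta\subset\mathbb R^q$. Let $\delta(\theta)$ be the smaller of 1 and the distance from $\theta$ to the boundary.

**(A1)** On a convex neighborhood of $\bar\Theta$, the outcome probabilities satisfy $\log p_a(y\mid\theta)=\ell_{a,y}(L_a\theta)$. Each $\ell_{a,y}$ is smooth with negative definite Hessian, and the matrix $\sum_aL_a^\top L_a$ is invertible.

**(A2)** The prior density $\mu$ is positive, smooth and log-concave on $\Theta$. Each derivative of $\log\mu$ is $O(\delta^{-m})$ for some $m$, and $\mu=O(\delta^m)$ for every $m$.

Condition (A1) covers separate response rates for each arm, as well as logistic, probit and multinomial logit regression. Condition (A2) holds for any normal density on a box $\prod_i(l_i,u_i)$, tapered by $\prod_i\exp\{-c/[(\theta_i-l_i)(u_i-\theta_i)]\}$. Boundary conditions of this kind are customary in expansions of Bayes risks [13].

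Let $p_a(\theta)$ be the vector, indexed by arm–outcome pairs, with entries $p_a(y\mid\theta)$ for arm $a$ and zeros elsewhere. By (A1), the Kullback–Leibler divergence between $p_a(\theta)$ and $p_a(\theta')$ is of order $|L_a(\theta-\theta')|^2$. The probabilities are bounded away from zero, so

$$|p_a(\theta)-p_a(\theta')|\asymp|L_a(\theta-\theta')|.\tag{1}$$

**Step (2) – Uncertainty.** The uncertainty $U_t$ is either the posterior entropy of $\theta$, or $\operatorname{Var}_t(g(\theta))$ for a vector $g$ that is smooth near $\bar\Theta$. The gain $\Delta_t(a)$ is the expected decrease of $U_t$ if the next patient receives $a$. For the variance,

$$\Delta_t(a)=\sum_y\frac{|\operatorname{Cov}_t(g(\theta),p_a(y\mid\theta))|^2}{E_t\,p_a(y\mid\theta)}.\tag{2}$$

These covariances could all vanish while $\theta$ is still uncertain. We exclude this possibility.

**(A3)** In the variance case, $\max_a\Delta_t(a)\ge c\operatorname{Var}_t(\theta)^2$ for every history.

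The usual estimands satisfy (A3).

- *Response curve.* If $g$ lists all outcome probabilities, then $\Delta_t(a)\ge\sum_y\operatorname{Var}_t(p_a(y\mid\theta))^2$, and (1) applies.
- *Regression coefficients.* If $g(\theta)=\theta$ in a binary regression with increasing link, then $\operatorname{Cov}_t(L_a\theta,p_a(1\mid\theta))\ge c\operatorname{Var}_t(L_a\theta)$.
- *Treatment effects.* Let the response rates $\theta_a$ be independent a priori, and let $g_a=b(\theta_a)-b(\theta_0)$ with $b'>0$. This includes risk differences and log odds ratios. Then $\Delta_t(a)\ge c\operatorname{Var}_t(\theta_a)^2$.

To treat both criteria together, we define the *precision* $V_t$ by $U_t=\varphi(V_t)$ and use the following notation.

| | Variance | Entropy |
|---|---|---|
| $\varphi(v)$ | $1/v$ | $\frac q2\log(2\pi e/v)$ |
| $\varphi_0(v)$ | $1/v-1$ | $-\log v$ |
| $\sigma_T=-\varphi'(T)$ | $T^{-2}$ | $q/(2T)$ |
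| $\Psi(\theta,J)$ | $1/\operatorname{tr}(\nabla g\,J^{-1}\nabla g^\top)$ | $(\det J)^{1/q}$ |

In both cases $\varphi(Tv)=\varphi(T)+T\sigma_T\varphi_0(v)$. On positive definite matrices, $\Psi(\theta,\cdot)$ is concave, increasing and homogeneous of degree one [14].

Let $I_a(\theta)$ be the Fisher information of arm $a$. For allocation proportions $w$, put $I_w=\sum_aw_aI_a$ and $p_w=\sum_aw_ap_a$. The best precision per patient is
$$\psi^*(\theta)=\sup\{\Psi(\theta,I_w(\theta)):I_w(\theta)\text{ invertible}\}.$$
We also write $\omega(\theta)=-\varphi_0'(\psi^*(\theta))$.

**Step (3) – Comparison with BI.** The BUD design has randomization probabilities
$$r_{a,t}\propto\Delta_t(a)^{h(t)},\qquad h(t)=h_0t^\beta,\qquad h_0,\beta>0.$$
The case $\beta=\infty$ denotes the myopic rule, which selects an arm with the largest gain.

Let $R_T=EU_T$ be the risk of the BUD design, averaged over the prior. Let $R_T^*$ be the minimum over all sequential designs, which BI attains. The *deficiency* is
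$$D_T=\frac{R_T-R_T^*}{v_T},\qquad v_T=\sigma_T\,E[\omega\psi^*].$$
Lemma 3 below shows that each further patient lowers the risk by at least $(1-o(1))v_T$. Thus $D_T$ is measured in patients.

### 2.1 Information Gains in Large Trials

Let $n_t$ be the vector of arm sample sizes and $N_t$ the vector of counts of arm–outcome pairs. Put
$$w_t=n_t/t,\qquad x_t=N_t/t,\qquad M_t=N_t-t\,p_{w_t}(\theta).$$
Given $\theta$, the process $M_t$ is a martingale with bounded increments under any design.

A sequence of events is *negligible* if its probability is $O(t^{-m})$ for every $m$. A random quantity is $\mathcal O(b_t)$ if its $L^p$ norm is $O(b_t)$ for every $p<\infty$. For example, $M_t=\mathcal O(\sqrt t)$ and $1/\delta(\theta)=\mathcal O(1)$. An $\mathcal O(1)$ quantity exceeds a positive power of $t$ only on a negligible event. All quantities that we average have polynomially bounded norms, so negligible events can be discarded.

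The first lemma shows that a BUD design learns about every direction of $\theta$ without a burn-in. Let $\lambda(w)$ be the smallest eigenvalue of $\sum_aw_aL_a^\top L_a$.

**Lemma 1.** *Outside negligible events, every design satisfies $V_t\le Ct\{\lambda(w_t)+t^{-1/2}\}^{1/q}$, and the BUD design satisfies $\lambda(w_t)\ge c$. Also $\Psi(\theta,I_w(\theta))\le C\lambda(w)^{1/q}$ on $\bar\Theta$.*

Fix $\varepsilon>0$ below this $c$, and so small that $\lambda<2\varepsilon$ puts the bounds on $V_t/t$ and on $\Psi$ below $\frac12\inf\psi^*$ for large $t$. The set $\mathcal W=\{w:\lambda(w)\ge\varepsilon\}$ is convex and compact, and the supremum defining $\psi^*$ is attained in it.

Define the observed information
$$J(\theta,x)=-\sum_{a,y}x_{a,y}\nabla^2\log p_a(y\mid\theta).$$
Let $\mathcal N$ be a small compact neighborhood of $\{p_w(\theta):w\in\mathcal W,\ \theta\in\bar\Theta\}$. For $x$ near $\mathcal N$, the log-likelihood $\sum x_{a,y}\log p_a(y\mid\cdot)$ is strongly concave and has a maximizer $\hat\theta(x)$ that is smooth in $x$. Put
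$$\psi(x)=\Psi\big(\hat\theta(x),J(\hat\theta(x),x)\big),\qquad d_a(x)=\nabla\psi(x)\cdot p_a(\hat\theta(x)).$$
Using a cutoff away from $\mathcal N$, we extend $\psi$ to a smooth function of all nonzero count vectors, homogeneous of degree one.

Adding $s\,p_a(\hat\theta)$ to $x$ leaves $\hat\theta$ unchanged and adds $sI_a(\hat\theta)$ to $J$. Concavity and homogeneity then give $\sum_aw_ad_a(x)\ge\Psi(\hat\theta,I_w(\hat\theta))$. Hence, when $\hat\theta(x)\in\bar\Theta$,

$$\max_ad_a(x)\ge\psi^*(\hat\theta(x)).\tag{3}$$

This is the inequality behind Wynn's algorithm [15].

Write $\hat\theta_t=\hat\theta(x_t)$. For a small $\alpha>0$, consider the observable event
$$\mathcal E_t=\{w_t\in\mathcal W,\ x_t\in\mathcal N,\ \hat\theta_t\in\Theta,\ \delta(\hat\theta_t)\ge t^{-\alpha}\}.$$
Since $\hat\theta(p_w(\theta))=\theta$, on $\{w_t\in\mathcal W\}$ we have, outside a negligible event,

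$$|\hat\theta_t-\theta|\le C|M_t|/t,\qquad\delta(\hat\theta_t)\ge\delta(\theta)/2,\tag{4}$$

and $\mathcal E_t$ occurs. Thus $\mathcal E_t^c$ is negligible for the BUD design. For any design, $V_t\le t\psi^*(\theta)/2$ on $\mathcal E_t^c$, outside a negligible event.

Call a smooth function of $x$ *tame* if it, and each of its derivatives, is bounded by a constant times a power of $1/\delta(\hat\theta(x))$.

**Lemma 2.** *Let $F(\theta,x)$ be smooth near $\bar\Theta\times\mathcal N$. There are tame functions $\chi_F,\chi$ and an exponent $m$ such that on $\mathcal E_t$, with $B_t=\delta(\hat\theta_t)^{-m}$,*

$$E_tF(\theta,x_t)=F(\hat\theta_t,x_t)+\chi_F(x_t)/t+O(B_t/t^2),\tag{5}$$
$$V_t=t\psi(x_t)+\chi(x_t)+O(B_t/t),\tag{6}$$
$$\Delta_t(a)=|\varphi'(V_t)|\,\{d_a(x_t)+O(B_t/t)\}.\tag{7}$$

Put $\rho_t=t^{-\min(1,\beta)}$, $\bar\rho_t=\sum_{s=1}^t\rho_s$ and $Z_t=\psi(N_t)-t\psi^*(\theta)$.

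**Lemma 3.** *The BUD design satisfies $Z_t=\mathcal O(\sqrt t+\bar\rho_t)$ and*
$$(1-o(1))v_t\le R_t-R_{t+1}\le Cv_t.$$

## 3 BUD Designs for Regression Models

The first bound allows the locally optimal design to be non-unique, to omit arms, and to jump as $\theta$ varies.

**Theorem 1.** *Under (A1)–(A3), $D_T=O(\bar\rho_T)$. In particular, if $1\le\beta\le\infty$, there is a constant $C$ such that for all large $T$,*
$$R_{T+\lceil C\log T\rceil}\le R_T^*.$$

**Example 1. Dose-response trial.** Consider a logistic or probit model with unknown intercept and slope, and any finite set of at least two doses. Theorem 1 applies to the entropy, to the variance of the coefficients, and to the variance of the response curve.

**Remark 1.** The estimation error at time $t$ is of order $t^{-1/2}$, which suggests a total loss of $\sqrt T$ patients. Where $\psi^*$ is smooth, the linear effect of this error averages out under the posterior. The function $\psi^*$ can have kinks, but it is convex up to a quadratic. This bounds their contribution, averaged over the prior, by $C/t$ at time $t$.

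## 4 BUD Designs for Multi-Arm Trials

### 4.1 One Additional Patient and the Choice of $h$

When each arm has its own parameter, every arm must be sampled. We use the following more general condition. Let $\mathcal T=\{\xi\in\mathbb R^K:\sum_a\xi_a=0\}$.

**(A4)** For every $\theta\in\bar\Theta$, the function $w\mapsto\Psi(\theta,I_w(\theta))$ has a maximizer $w^*=w^*(\theta)$ with positive entries. At $w^*$, the matrix $H=-\nabla_w^2\Psi(\theta,I_w(\theta))/\psi^*(\theta)$ is positive definite on $\mathcal T$.

Homogeneity gives $Hw^*=0$. Hence there is a unique $\xi^\circ\in\mathcal T$ with
$$(H\xi^\circ)_a=-\log w_a^*+\sum_bw_b^*\log w_b^*.$$
Define
$$\gamma=\frac{E[\omega\psi^*\,\xi^{\circ\top}H\xi^\circ]}{2E[\omega\psi^*]}.$$
This constant is positive unless $w^*$ is the balanced allocation for every $\theta$.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) If $1\le\beta\le\infty$, then $D_T=O(1/T)$.*

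*(ii) If $0<\beta<1$, then $r_t\to w^*(\theta)$ in probability, and*
$$D_T=(\gamma+o(1))\frac{T}{h(T)^2}.$$

*Consequently, if $\beta>1/2$, then*
$$R_{T+1}<R_T^*\quad\text{for all large }T.$$
*If $\beta<1/2$ and $\gamma>0$, no fixed number of additional patients suffices.*

**Remark 2.** For $1/2<\beta<1$, both goals set for $h$ in [1] are met. The deficiency vanishes, and the randomization probabilities converge to those of independent draws from $w^*$. By concavity of entropy, no design with limiting proportions $w^*$ has a larger limiting average entropy of assignment. For biased coins that track a prescribed allocation, the trade-off between imbalance and predictability is studied in [16, 17, 18, 19]. Here the benchmark is the Bayes optimal design.

**Example 2. Estimation of treatment effects.** Take a product prior satisfying (A2) and $g_a=\theta_a-\theta_0$ for $a=1,\dots,K-1$. Then
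$$1/\Psi(\theta,I_w)=\sum_a c_a\theta_a(1-\theta_a)/w_a,$$
with $c_0=K-1$ and all other $c_a=1$. Condition (A4) holds with $w_a^*\propto\sqrt{c_a\theta_a(1-\theta_a)}$, and $(H\xi)_a=2\xi_a/w_a^*$ on $\mathcal T$. Therefore
$$\tfrac12\xi^{\circ\top}H\xi^\circ=\tfrac14\operatorname{Var}_{a\sim w^*}(\log w_a^*).$$
With three experimental arms and equal response rates, this is about $0.0175$.

### 4.2 A Bound for Every Sample Size

The controlled multi-arm trial in [1] uses independent uniform priors on $(0,1)$, which fall outside (A1)–(A2). Its criterion is $\sum_ac_a\operatorname{Var}_t(\theta_a)$, with the weights of Example 2. For this trial we obtain a non-asymptotic result.

**Theorem 3.** *There is a universal integer $C_0$ with the following property. Consider $K$ arms with binary outcomes, independent uniform priors, and $U_t=\sum_ac_a\operatorname{Var}_t(\theta_a)$. For all $K$, all weights $c_a>0$ and all $T$, the myopic rule satisfies*
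$$R_{T+C_0K}\le R_T^*.$$

## 5 Discussion

For the estimation criteria considered here, planning beyond the next outcome saves very few patients. The bounds apply to every competing design, so they also limit what any approximation to BI can gain. They give guidance on the randomization exponent as well: in large multi-arm trials it should grow faster than $\sqrt t$ and more slowly than $t$.

Theorems 1 and 2 are asymptotic and require log-concavity and a tapered prior. We have not shown that the logarithm in Theorem 1 is necessary, and we have not evaluated $C_0$. Measures of uncertainty about a hypothesis, or about the identity of the best arm, do not have the expansion (6) and are not covered.

## Appendix: Proofs

### Proof of Lemma 1

The posterior density $\mu_t$ is $\exp(-cn_{a,t}|L_a\theta|^2)$ times a log-concave function. Marginals preserve log-concavity, and multiplying a normal density by a log-concave function cannot increase its covariance [20]. Hence

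$$\operatorname{Var}_t(L_a\theta)\le C/n_{a,t}.\tag{8}$$

By (A2) and integration by parts, the Fisher information matrix of $\mu_t$ is $\mathcal J=E_t[-\nabla^2\log\mu_t]$. The contribution of the prior is $\mathcal O(1)$ by Jensen's inequality. So, outside a negligible event,
$$\mathcal J\preceq C\sum_an_{a,t}L_a^\top L_a+\sqrt t\,\mathrm{Id}.$$
Stam's inequality [21] bounds the entropy below by that of $N(0,\mathcal J^{-1})$. This gives the bound on $V_t$ for the entropy. The Cramér–Rao inequality bounds the posterior covariance below by $\mathcal J^{-1}$, so

$$\operatorname{Var}_t(\theta)\ge c/\{t\lambda(w_t)+\sqrt t\}.\tag{9}$$

In the variance case, (2) and the Cauchy–Schwarz inequality give

$$\Delta_t(a)\le C\operatorname{Var}_t(g)\operatorname{Var}_t(L_a\theta).\tag{10}$$

With (A3), this yields $\operatorname{Var}_t(g)\ge c\operatorname{Var}_t(\theta)$, and the bound on $V_t$ follows from (9).

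Apply the same inequality to counts with $N/t\to p_w(\theta)$, where $\theta\in\Theta$ and $\lambda(w)>0$. The normal limit of the posterior gives $1/\Psi(\theta,I_w)\ge c\operatorname{tr}I_w^{-1}$, which extends to $\bar\Theta$ by continuity. This proves the bound on $\Psi$ for the variance. For the entropy that bound is immediate.

Now suppose that $\Delta_s(a)\ge\frac12\max_b\Delta_s(b)$. Then $\operatorname{Var}_s(L_a\theta)\ge c\operatorname{Var}_s(\theta)$. For the variance, this follows from (10), (A3) and the Lipschitz property of $g$. For the entropy, the gain is a mutual information, which is of order $\operatorname{Var}_s(L_a\theta)$ by (1). By (8) and (9), such an arm satisfies
$$n_{a,s}\le C\{s\lambda(w_s)+\sqrt s\}.$$

The BUD design selects an arm of any other kind with probability at most $K2^{-h(s)}$. Outside a negligible event it never does so for $s\in[t/2,t]$. Some arm is selected in this period when its sample size is at least $t/(3K)$. Since $s\lambda(w_s)$ is nondecreasing, $\lambda(w_t)\ge c$. ∎

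### Proof of Lemma 2

We apply Laplace's method [22], tracking the dependence on the prior. Let $B$ denote a sufficiently large power of $1/\delta(\hat\theta_t)$, and choose $\alpha$ so that $B\le t^{1/10}$ on $\mathcal E_t$. Substitute $\theta=\hat\theta_t+z/\sqrt t$. Concavity of the log-likelihood and of $\log\mu$ gives
$$\mu_t(\theta)/\mu_t(\hat\theta_t)\le\exp(-c|z|^2+CB|z|/\sqrt t).$$
The region $|z|>t^{1/10}$ therefore contributes less than any power of $t$ to posterior moments and to the entropy.

On the remaining region, Taylor's theorem gives
$$\log\frac{\mu_t(\theta)}{\mu_t(\hat\theta_t)}=-\tfrac12z^\top J(\hat\theta_t,x_t)z+\sum_{j=1}^3t^{-j/2}P_j(z)+O\big(Bt^{-2}(1+|z|)^6\big).$$
Each $P_j$ is a polynomial with the parity of $j$ and with tame coefficients.

Expand the exponential, the normalizing constant, $F$ and $\sqrt t\,\{g(\theta)-g(\hat\theta_t)\}$ to the same order, and integrate against the normal density. Odd powers of $t^{-1/2}$ cancel by parity in each of $E_tF$, $t\operatorname{Var}_t(g)$, and the entropy plus $\frac q2\log t$. Each thus equals its leading term, plus a tame function divided by $t$, plus $O(B/t^2)$. This proves (5). Applying $\varphi^{-1}$ proves (6).

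The expansion also holds after one more observation. So outcome $y$ on arm $a$ changes $V_t$ by $\partial_{a,y}\psi(x_t)+O(B/t)$. By (5), its predictive probability is $p_a(y\mid\hat\theta_t)+O(B/t)$. Since $\varphi''/\varphi'=O(1/t)$ near $V_t$, (7) follows. ∎

### Proof of Lemma 3

The increments of $Z_t$ are bounded. Given $\theta$ and the history, their mean is $G_t(\theta)+O(1/t)$, where
$$G_t(\theta')=\nabla\psi(x_t)\cdot p_{r_t}(\theta')-\psi^*(\theta').$$
The function $\psi^*$ is a maximum over $\mathcal W$ of functions with uniformly bounded derivatives. Hence $G_t$ is bounded and uniformly Lipschitz.

Hölder's inequality gives
$$\sum_ar_{a,t}\Delta_t(a)\ge K^{-1/(1+h(t))}\max_a\Delta_t(a).$$
Combining this with (3) and (7), on $\mathcal E_t$ we obtain

$$G_t(\hat\theta_t)=\sum_ar_{a,t}d_a(x_t)-\psi^*(\hat\theta_t)\ge-CB_t\rho_t.\tag{11}$$

By (4), the negative part of $G_t(\theta)$ is $\mathcal O(\rho_t+t^{-1/2})$. Summing, and using Azuma's inequality for the martingale part, bounds the negative part of $Z_t$. For the positive part, outside a negligible event,
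$$\psi(x_t)\le\psi(p_{w_t}(\theta))+C|M_t|/t\le\psi^*(\theta)+C|M_t|/t.$$

It follows that $V_t=t\psi^*(\theta)(1+o(1))$ outside a negligible event. Since $R_t-R_{t+1}=E\sum_ar_{a,t}\Delta_t(a)$, the last assertion follows from (7) and (11). ∎

### Proof of Theorem 1

*Lower bound for any design.* Let $\Gamma(\theta)$ be the gradient of $\Psi(\theta,\cdot)$ at an optimal information matrix, chosen measurably. Concavity and homogeneity give $\Psi(\theta,J)\le\langle\Gamma,J\rangle$. Optimality gives $\langle\Gamma,I_a\rangle\le\psi^*$ for every arm. Since $J(\theta,N_T)=\sum_an_{a,T}I_a+J(\theta,M_T)$,
$$\Psi(\theta,J(\theta,N_T))\le T\psi^*+l(\theta)\cdot M_T$$
for a bounded vector $l(\theta)$. The function $\varphi$ is convex and decreasing, so

$$\varphi\big(\Psi(\theta,J(\theta,N_T))\big)\ge\varphi(T\psi^*)-\sigma_T\,\omega\,l\cdot M_T.\tag{12}$$

On $\mathcal E_T$, by (5) and (6), $U_T$ is the posterior mean of the left side up to $\mathcal O(\sigma_T)$. On $\mathcal E_T^c$, outside a negligible event, $V_T\le T\psi^*/2\le T\psi^*+l\cdot M_T$. There $U_T$ itself is at least the right side of (12). Since $E[M_T\mid\theta]=0$,

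$$R_T^*\ge E\varphi(T\psi^*)-C\sigma_T.\tag{13}$$

*Upper bound for the BUD design.* By (6), Lemma 3 and Taylor's theorem,
$$R_T\le E\varphi(T\psi^*)-\sigma_TE[\omega Z_T]+C\sigma_T(1+\bar\rho_T^2/T).$$
Also $E[\omega Z_T]=\sum_{t=1}^{T-1}E[\omega(\theta)G_t(\theta)]+O(\log T)$. It therefore suffices to prove

$$E[\omega(\theta)G_t(\theta)]\ge-C\rho_t.\tag{14}$$

For large $C$, the function $\Phi=\psi^*+C|\cdot|^2$ is convex and Lipschitz on $\bar\Theta$. Extend it to $\mathbb R^q$ with both properties. On $\mathcal E_t$, let $s_t$ be a subgradient of $\Phi$ at $\hat\theta_t$. Then
$$G_t(\theta)=G_t(\hat\theta_t)+l_t\cdot(\theta-\hat\theta_t)+O(|\theta-\hat\theta_t|^2)-b_t,$$
where $l_t$ is bounded and observable, and
$$b_t=\Phi(\theta)-\Phi(\hat\theta_t)-s_t\cdot(\theta-\hat\theta_t)\ge0.$$

Multiply by $\omega(\theta)$ and take expectations. The first term is controlled by (11), and the third by (4). In the second, replacing the Lipschitz function $\omega(\theta)$ by $\omega(\hat\theta_t)$ costs $O(1/t)$. What remains is $O(1/t)$, because $E_t\theta-\hat\theta_t=\mathcal O(1/t)$ by (5).

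It remains to bound $Eb_t$. Subtract from $\Phi$ a supporting affine function at $\theta$, and call the result $\Phi_\theta$. It is convex and nonnegative, and vanishes at $\theta$. The subgradient inequality gives
$$b_t\le\Phi(\theta)-2\Phi(\hat\theta_t)+\Phi(2\hat\theta_t-\theta)\le\Phi_\theta(2\hat\theta_t-\theta).$$
A convex function on an $\ell^1$ ball is maximized at a vertex. So, for $u\ge2\|\hat\theta_t-\theta\|_1$,
$$b_t\le\Omega(\theta,u):=\sum_{i=1}^q\{\Phi(\theta+ue_i)+\Phi(\theta-ue_i)-2\Phi(\theta)\}.$$

We have $E\,\Omega(\theta,u)\le Cu^2$. For $u\le1$, transfer the second differences to $\mu$, whose extension by zero is smooth. For $u>1$, use the Lipschitz bound. By (4) and Azuma's inequality conditional on $\theta$,
$$Eb_t\le\sum_{j\ge0}Ce^{-cj^2}E\,\Omega\big(\theta,C(j+1)/\sqrt t\big)+O(1/t)=O(1/t).$$
This proves (14). With (13) we obtain $D_T=O(\bar\rho_T)$, and Lemma 3 converts this into the stated sample size bound. ∎

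### Proof of Theorem 2

For $w\in\mathcal W$ and small $z$, put
$$f(\theta,w,z)=\Psi\big(\theta,I_w(\theta)+J(\theta,z)\big).$$
This function is concave in $w$. By (A4), compactness and the implicit function theorem, it has a smooth maximizer $w(\theta,z)$. Its maximum $\bar f$ satisfies

$$\bar f(\theta,z)-f(\theta,w,z)\ge c|w-w(\theta,z)|^2.\tag{15}$$

Extend $\bar f$ to a smooth positive function of all $z$.

For $x\in\mathcal N$ with arm proportions $w$, let $\hat z=x-p_w(\hat\theta(x))$. We take $\mathcal N$ small enough for (15) to apply at $\hat z$. Then
$$\psi(x)=f(\hat\theta,w,\hat z),\qquad d_a(x)=\partial_{w_a}f(\hat\theta,w,\hat z).$$
Define the *target* and the *imbalance* by
$$\bar w(x)=w(\hat\theta,\hat z),\qquad\xi_t=n_t-t\bar w(x_t).$$
On $\mathcal E_t^c$ we set $|\xi_t|=t$ by convention. As in Lane [23], the target uses observed information.

**Lemma 4.** *There are numbers $\mathcal B_T$, the same for all designs, such that*
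$$EU_T=\mathcal B_T+EX_T+O\big(\sigma_T(1+\|\xi_T\|_{L^2})/T\big).$$
*Here $X_T=\varphi(T\psi(x_T))-\varphi(T\bar f(\hat\theta_T,\hat z_T))$ on $\mathcal E_T$, and $X_T\ge c\sigma_T|\xi_T|^2/T$ outside a negligible event.*

*Proof.* Write $M=M_T$ and $z=M/T$. Use (6), and apply (5) to $F(\theta,x)=\varphi_0(\bar f(\theta,x-p_w(\theta)))$. For a tame function $\chi_1$ we obtain

$$E[U_T;\mathcal E_T]=E\big[\varphi(T\bar f(\theta,z))+\sigma_T\chi_1(x_T)+X_T;\ \mathcal E_T\big]+O(\sigma_T/T).\tag{16}$$

We have $\bar w(p_w(\theta))=w^*$ for every $w\in\mathcal W$. Hence, for a bounded matrix $Q=Q(\theta)$,
$$\bar w(x_T)=w^*+Qz+O(|z|^2+|z|\,|w_T-w^*|).$$
Since $|w_T-w^*|\le C|z|+|\xi_T|/T$, it follows that

$$n_T=Tw^*+QM+O(|M|^2/T+|\xi_T|).\tag{17}$$

By our convention, (17) also holds on $\mathcal E_T^c$.

In (16), expand $\varphi_0(\bar f(\theta,z))$ to third order in $z$. Expand $\chi_1$ to first order about $p_{w^*}(\theta)$, using (17). Along the segment from that point to $x_T$, the maximum likelihood estimate stays within $C|z|$ of $\theta$, so the derivatives of $\chi_1$ are $\mathcal O(1)$. The integrand becomes
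$$\varphi(T\psi^*)+\sigma_T\Pi+X_T+\sigma_T\,\mathcal O(1)(1+|\xi_T|)/T,$$
where
$$\Pi=\Pi_0+\Pi_1(M)+\Pi_2(M)/T+\Pi_3(M)/T^2.$$
Each $\Pi_j$ is a homogeneous polynomial of degree $j$. Its coefficients are $\mathcal O(1)$ and depend only on $\theta$ and $T$.

On $\mathcal E_T$, the lower bound on $X_T$ follows from (15). On $\mathcal E_T^c$, define $X_T=U_T-\varphi(T\psi^*)-\sigma_T\Pi$. There $V_T\le T\psi^*/2$ and $\Pi=\mathcal O(\sqrt T)$, so $X_T\ge c\sigma_TT$ outside a negligible event.

It remains to evaluate $E\Pi$. Let $\Lambda_a$ be the cumulant generating function of an increment of $M_t$ on arm $a$. Wald's identity states that
$$E\Big[\exp\Big(s\cdot M-\sum_an_{a,T}\Lambda_a(s)\Big)\,\Big|\,\theta\Big]=1.$$
Differentiate up to three times at $s=0$. Conditionally on $\theta$:

- $\Pi_1(M)$ has mean zero;
- $\Pi_2(M)$ has the mean of a linear form in $n_T$;
- $\Pi_3(M)$ has the mean of a linear form in $n_T$ plus a bilinear form in $(n_T,M)$.

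These forms do not depend on the design. Substitute (17) and use $E[M\mid\theta]=0$ and $M=\mathcal O(\sqrt T)$. Then $E\Pi$ equals a design-independent number plus $O((1+\|\xi_T\|_{L^2})/T)$. ∎

**Lemma 5.** *The BUD design satisfies $\xi_t=\mathcal O(1+t/h(t))$. If $\beta<1$, then $h(t)\xi_t/t\to\xi^\circ$ in every $L^p$, and $r_t\to w^*$ in probability.*

*Proof.* We use Hajek's drift inequality [24]. Suppose that an adapted process $Y_s$ has increments bounded by $C$, and conditional drift at most $-c$ whenever $Y_s\ge b$. Then there are $\eta,C'>0$, depending only on $c$ and $C$, such that
$$E[e^{\eta(Y_{s+j}-b)}\mid\text{past at time }s]\le e^{\eta(Y_s-b)-\eta cj/2}+C'.$$
The bound remains valid if the process is killed at a stopping time.

By Lemma 3 and (15), there is $\nu>0$ such that, outside a negligible event, the following hold for all $s\in[t/2,t]$: the event $\mathcal E_s$ occurs,
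$$|w_s-w^*|+|M_s|/s\le t^{-\nu},\qquad B_s\le B:=(2/\delta(\theta))^m.$$
We condition on $\theta$ and kill the process when one of these first fails.

The map sending $N$ to $|N|_1\bar w(N/|N|_1)$ is smooth and homogeneous of degree one. At $p_{w^*}(\theta)$, its derivative along each $p_a(\theta)$ is $w^*$. Hence $\xi_s$ has bounded increments with conditional mean

$$r_s-w^*+O(t^{-\nu}).\tag{18}$$

The partial derivatives $\partial_{w_a}f$ are equal to each other at the target. Expanding their logarithms there and using (7) gives

$$r_{a,s}\propto\exp\Big\{-\frac{h(s)}s\big[(H\xi_s)_a+e_{a,s}\big]\Big\},\qquad|e_{a,s}|\le C(B+t^{-\nu}|\xi_s|).\tag{19}$$

For $\beta=\infty$, the design minimizes the bracket.

Weights proportional to $e^{-ky_a}$ give $y$ a mean of at most $\min_ay_a+(\log K)/k$. Moreover $\min_a(H\xi)_a\le-c|\xi|$ on $\mathcal T$, because $w^{*\top}H\xi=0$, the entries of $w^*$ are bounded below, and $|H\xi|\ge c|\xi|$. For large $t$, therefore,
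$$\xi_s^\top H(r_s-w^*)\le-c|\xi_s|+C\{B+t/h(t)\}.$$
By (18), $Y_s=(\xi_s^\top H\xi_s)^{1/2}$ has drift at most $-c$ above $b=C\{B+t/h(t)\}$. It starts at $O(t^{1-\nu})$ and runs for about $t/2$ steps. Hajek's inequality and $B=\mathcal O(1)$ prove the first claim.

Now let $\beta<1$. By the first claim, $h(s)|e_{a,s}|/s$ is at most a negative power of $t$ outside a negligible event. Add this requirement to the killing rule. Put
$$\zeta_s=\xi_s-\frac s{h(s)}\xi^\circ,\qquad y=\frac{h(s)}sH\zeta_s.$$
By (19) and the definition of $\xi^\circ$,

$$r_{a,s}=\frac{w_a^*e^{-y_a}}{\sum_bw_b^*e^{-y_b}}+o(1).\tag{20}$$

We have $w^*\cdot y=0$. The mean of $y/|y|$ under the weights $w_a^*e^{-y_a}$ is therefore negative, and it decreases along rays. By compactness, for each $\epsilon>0$ it is at most $-c_\epsilon$ on $|y|\ge\epsilon$.

The centering term in $\zeta_s$ has increments $o(1)$. So, for every $\epsilon>0$, the process $(\zeta_s^\top H\zeta_s)^{1/2}$ has drift bounded by a negative constant above $\epsilon t/h(t)$. Hajek's inequality gives $\limsup_t\|h(t)\zeta_t/t\|_{L^p}\le C\epsilon$. Letting $\epsilon\to0$ proves the second claim, and (20) then gives $r_t\to w^*$. ∎

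We can now complete the proof. The function $cu^2-C(1+u)$ is bounded below, so Lemma 4 gives
$$R_T^*\ge\mathcal B_T-C\sigma_T/T.$$
For the BUD design, Taylor expansion at the target gives, outside a negligible event,
$$X_T=(1+o(1))\,\sigma_T\,\omega\psi^*\,\frac{\xi_T^\top H\xi_T}{2T}.$$

If $\beta\ge1$, Lemmas 4 and 5 give $R_T=\mathcal B_T+O(\sigma_T/T)$. This proves (i), and shows that $R_T^*=\mathcal B_T+O(\sigma_T/T)$.

If $\beta<1$, the same lemmas give $D_T=(\gamma+o(1))T/h(T)^2+O(1/h(T))$. The last term is $o(T/h(T)^2)$, which proves (ii). The two consequences follow from the bounds on $R_t-R_{t+1}$ in Lemma 3. ∎

### Proof of Theorem 3

All constants in this proof are universal. Draw in advance an infinite outcome sequence for each arm. If arm $a$ has $S_i$ responses among its first $i$ patients, its next gain is $c_a\phi_i$, where
$$\phi_i=\frac{(S_i+1)(i-S_i+1)}{(i+2)^2(i+3)^2}.$$
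The myopic rule can lose because gains may recover after falling. For a level $\kappa>0$, we measure this recovery by
$$\tau(\kappa)=\min\{i:\phi_i\le\kappa\},\qquad W(\kappa)=\sum_{i\ge\tau(\kappa)}(\phi_i-\kappa)_+.$$

**Lemma 6.** *For every $\kappa_0>0$, $E\sup_{\kappa\le\kappa_0}W(\kappa)\le C\kappa_0$.*

*Proof.* By summing over dyadic intervals, it suffices to treat $\bar W=\sup_{\kappa_0/2<\kappa\le\kappa_0}W(\kappa)$. Since $\phi_i\le1/36$, we may assume $\kappa_0\le1$. Condition on the response rate $\theta$, with $\theta\le1/2$ by symmetry. Put
$$N=\max\{\sqrt{\theta/\kappa_0},\ \kappa_0^{-1/3}\},\qquad j=\max\{1,N\theta\},$$
so that $\kappa_0=j/N^3$. We claim that

$$E[\bar W\mid\theta]\le C\kappa_0Nj^{-3/2}.\tag{21}$$

The factor $Nj^{-3/2}$ equals $\kappa_0^{-1/3}$ for $\theta\le\kappa_0^{1/3}$, and $\kappa_0^{1/4}\theta^{-7/4}$ otherwise. Its integral is bounded, so (21) proves the lemma.

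We always have $c(i+2)^{-3}\le\phi_i\le(S_i+1)(i+2)^{-3}$, and hence $\tau+2\ge c\kappa_0^{-1/3}$. Conditionally on $\theta$, we have $\|S_i+1\|_{L^2}\le2(1+i\theta)$. Minkowski's inequality gives

$$\|\bar W\|_{L^2}\le C(\kappa_0^{2/3}+\theta\kappa_0^{1/3})\le C\kappa_0Nj^{1/3}.\tag{22}$$

This proves (21) for bounded $j$. We now take $j$ large, so that $\kappa_0=\theta/N^2=\theta^3/j^2$.

Consider the event

$$|S_{i+k}-S_i-k\theta|\le k\theta/100+j^{1/4}\quad\text{for all }i\le3N,\ k\ge0.\tag{23}$$

By the triangle inequality, it holds if the same bound, with $j^{1/4}/3$ in place of $j^{1/4}$, holds whenever $i$ is a multiple of $\lfloor1/\theta\rfloor$. There are $O(j)$ such values of $i$. For each, apply the maximal inequality to the exponential supermartingales with parameters $\pm1/100$. Thus (23) fails with probability at most $Cje^{-cj^{1/4}}$. By (22) and the Cauchy–Schwarz inequality, this event contributes at most the right side of (21).

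Assume (23). If $i\theta\le4j^{1/4}$, then $\phi_i\ge c\theta^3j^{-3/4}>\kappa_0$. For larger $i$, we have $c\theta/i^2\le\phi_i\le2\theta/i^2$. Hence $cN\le\tau\le3N$, and $|S_\tau-\tau\theta|\le\tau\theta/50$.

Put $s=k/\tau$ and $u=Cj^{-3/4}$. From time $\tau$ to time $\tau+k$, each factor in the numerator of $\phi$ is multiplied by at most $1+1.1s+u$. The denominator is multiplied by at least $(1+0.9s)^4$. Therefore
$$\phi_{\tau+k}\le\kappa\Big(\frac{1+1.1s+u}{1+1.8s}\Big)^2.$$
So $\phi_{\tau+k}$ exceeds $\kappa$ only for $1\le k\le2u\tau$, and then by at most $3u\kappa$. It follows that $W(\kappa)\le6u^2\tau\kappa\le C\kappa_0Nj^{-3/2}$, which proves (21). ∎

Run the myopic rule for $T+L$ patients, and let $\kappa$ be the smallest gain that it collects. When this gain was collected, every arm had gain at most $\kappa$. So the final sample sizes satisfy $n_a\ge\tau_a(\kappa/c_a)$, where subscripts identify the arm.

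Let $n^*$ be the sample sizes of BI with $T$ patients, on the same outcome sequences. All gains collected by the myopic rule are at least $\kappa$. Hence, for each arm,
$$\sum_{i<n_a^*}(c_a\phi_{a,i}-\kappa)-\sum_{i<n_a}(c_a\phi_{a,i}-\kappa)\le c_aW_a(\kappa/c_a).$$
The risk of a design is $U_0$ minus its expected total gain. Summing over arms gives

$$R_T^*-R_{T+L}\ge L\,E\kappa-\sum_aE[c_aW_a(\kappa/c_a)].\tag{24}$$

We must still account for the dependence of $\kappa$ on arm $a$. As in Weber's proof of the Gittins theorem [25], consider the running minima $\min_{l\le i}c_a\phi_{a,l}$, over all pairs $(a,i)$. At least $T+L$ of them are at least $\kappa$, and fewer than $T+L$ exceed $\kappa$. So $\kappa$ is their $(T+L)$-th largest value.

Let $\bar\kappa_a$ be the same order statistic after replacing $\phi_{a,i}$ by its upper bound $1/\{4(i+3)^2\}$ for arm $a$ only. Then $\kappa\le\bar\kappa_a$, and $\bar\kappa_a$ is independent of the outcomes on arm $a$. Lemma 6 gives
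$$E[c_aW_a(\kappa/c_a)]\le C\,E\bar\kappa_a.$$

The posterior mean of $\theta_a$ is a martingale that starts at $1/2$ and has variance at most $1/12$. By Kolmogorov's inequality, it stays in $[0.1,0.9]$ with probability at least $0.4$. On this event every $\phi_{a,i}$ is at least $0.36$ times its upper bound, so $\kappa\ge0.36\,\bar\kappa_a$. The event is independent of $\bar\kappa_a$, and therefore $E\bar\kappa_a\le7E\kappa$.

The right side of (24) is thus at least $(L-7CK)E\kappa$. Taking $L=C_0K$ with $C_0\ge7C$ completes the proof. ∎
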